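# Penalized Spline M-Estimators under Informative Sampling Frequencies: Lower Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for the location of discretely sampled functional data are usually stated through the harmonic mean $m$ of the numbers of measurements per curve. We determine the minimax $\mathcal L^2$ rate when these numbers may depend on the curves, the sampling points remaining independent of both. The location has $s\ge1$ bounded derivatives and is defined by a convex loss with locally quadratic risk, whose score has bounded increments and $\nu\ge2$ moments. The curves need not be smooth. For bounded scores the minimax rate is $n^{-1}+(nm)^{-2s/(2s+1)}$ for every distribution of the sampling frequencies, and the penalized spline M-estimator of Kalogridis (2025) attains it. For unbounded scores and any finite $\nu$, there are distributions at which no estimator attains this rate. The harmonic mean must then be replaced by a trimmed power mean of order $-\nu/(\nu-2)$, and discarding the most sparsely sampled curves gives an optimal estimator. Trimming can be omitted from the rate for all distributions exactly when $\nu\ge(2s-1)/(s-1)$. Our estimators are tuned using $s$, $\nu$ and the distribution of the frequencies.

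## 1 Introduction

Random curves $X_1,\dots,X_n$ are seldom observed in full. More often one records
$$Y_{ij}=X_i(T_{ij})+\zeta_i(T_{ij})=\mu_0(T_{ij})+\epsilon_i(T_{ij}),\qquad (j=1,\dots,m_i;\ i=1,\dots,n),\tag{1}$$
where the $\zeta_i$ are noise processes and the $T_{ij}\in[0,1]$ are random sampling points. A convex loss $\rho$ with score $\psi$ identifies the location $\mu_0$ through $\mathbb E[\psi(\epsilon_i(t))]=0$. The square loss gives the mean and the absolute loss gives the pointwise median.

If $\mu_0$ has $s$ derivatives, the usual benchmark for the squared $\mathcal L^2$ error is
$$n^{-1}+(nm)^{-2s/(2s+1)},\tag{2}$$
with $m$ the harmonic mean of the sampling frequencies $m_i$. It was obtained by Cai and Yuan (2011) for smoothing splines, by Xiao (2020) for penalized splines and by Kalogridis and Van Aelst (2023) for M-type smoothing splines. Kalogridis (2025) treats penalized spline M-estimators whose score has two moments, and Kalogridis, Nagy and Cavazzutti (2026) treat multidimensional domains. The harmonic mean arises from giving each measurement the weight $1/m_i$.

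The sense in which (2) is optimal is limited. The lower bound of Cai and Yuan takes the worst case over all frequencies with a given harmonic mean. For a particular unbalanced design other weights can do better (Zhang and Wang, 2018). Gupta and Sriperumbudur (2026) prove a lower bound in terms of the arithmetic mean and point out that (2) need not be minimax.

These results treat the frequencies as unrelated to the curves. In longitudinal studies, however, patients who are more ill may be examined more often. This is known as informative cluster size, and the weights $1/m_i$ are its classical remedy (Hoffman, Sen and Weinberg, 2001; Williamson, Datta and Satten, 2003). The closest work on functional data known to us is Weaver, Xiao and Lu (2023), who derive rates for least-squares penalized splines under shared random effect models for the visits. We know of no earlier determination of the minimax rate for a given distribution of informative frequencies.

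This paper finds that rate, and with it how far the theorem of Kalogridis (2025) can be taken in this direction. We keep its conditions on the loss and the sampling points, impose no smoothness on the curves, and let $m_i$ depend arbitrarily on $\epsilon_i$.

- If $\psi$ is bounded, the theorem remains true, and (2) cannot be improved at any distribution of the frequencies. The lower bound holds even if every $\epsilon_i(t)$ is known to be standard normal.
- If $\psi$ is unbounded, no finite number $\nu$ of moments makes (2) attainable at all distributions, by any estimator. The exact rate is (4) below.

The difference is large. Let $s=2$ and let the frequencies be uniform on $\{1,\dots,N\}$. For a bounded score, the rate $n^{-1}$ requires $N$ of order $n^{1/4}\log n$. For the mean under a second moment condition it requires $N$ of order $n^{5/4}$.

Section 2 introduces the estimators. Section 3 proves the upper and lower bounds, Section 4 draws their consequences, and Section 5 concludes. Three lemmas used for the upper bound are proved in the appendix.

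## 2 Trimmed Penalized Spline Estimators for Functional Data

Fix integers $1\le r\le s<p$. Let $S_K^p$ be the space of splines of order $p$ on $[0,1]$ with $K\ge1$ simple interior knots. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L^2([0,1])$. For $\lambda\in[0,1]$ put
$$\|f\|_{r,\lambda}^2=\|f\|^2+\lambda\|f^{(r)}\|^2,\qquad d=\min(K,\lambda^{-1/(2r)})\ge1 .$$

For an integer $k\ge1$ let $w_i=1\{m_i\ge k\}/m_i$, and let $\widehat\mu_{n,k}$ minimize
$$L_n(f)=\frac1n\sum_{i=1}^n w_i\sum_{j=1}^{m_i}\rho\big(Y_{ij}-f(T_{ij})\big)+\lambda\|f^{(r)}\|^2,\qquad f\in S_K^p. \tag{3}$$
The choice $k=1$ gives the estimator of Kalogridis (2025). A larger $k$ discards the curves with fewer than $k$ measurements. This resembles the trimming of units with extreme propensity scores in causal inference (Crump et al., 2009), although we keep the original target.

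For the losses below a minimizer always exists. Indeed, $L_n$ is a continuous coercive function of the retained fitted values and of $\lambda^{1/2}f^{(r)}$, which range over a finite-dimensional space. Our bounds hold for every measurable choice of minimizer.

## 3 Minimax Theory

### 3.1 Preliminaries

Fix $\nu\in[2,\infty]$ and positive constants $A,B,L$.

**(B1)** $\rho:\mathbb R\to\mathbb R_+$ is convex and $\rho(x)\to\infty$ as $|x|\to\infty$. The score $\psi$ is a fixed choice of subgradient, and $\psi(x+1)-\psi(x)\le B$ for all $x$.

**(B2)** The ratio of the longest to the shortest knot interval is bounded by a fixed constant.

**(B3)** The pairs $(m_i,\epsilon_i)$ are independent copies of $(M,\epsilon)$, where $M\in\{1,2,\dots\}$ and $\epsilon$ is a jointly measurable process.

**(B4)** The $T_{ij}$ are i.i.d. and independent of all the pairs $(m_i,\epsilon_i)$. Their density $q$ satisfies $0<\underline q\le q\le\bar q<\infty$.

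**(B5)** $\mu_0\in\mathcal C^s([0,1])$ and $\max_{0\le l\le s}\|\mu_0^{(l)}\|_\infty\le L$.

**(B6)** For all $t\in[0,1]$ and $|u|\le1$,
$$\mathbb E[\psi(\epsilon(t))]=0,\qquad \|\psi(\epsilon(t))\|_{L^\nu}\le A,\qquad u^2/A\le u\,\mathbb E[\psi(\epsilon(t)+u)]\le Au^2 .$$

Assumptions (A1), (A5) and (A7) of Kalogridis (2025) imply (B1) and (B6) with $\nu=2$ and some constants. The substantive change is (B3), which leaves the dependence between $M$ and $\epsilon$ unrestricted.

For a distribution $\Pi$ on the positive integers, let $\mathcal P_\nu(\Pi)$ be the class of models satisfying (B3)–(B6) with $M\sim\Pi$ and the given $q$. The distribution $\Pi$ may depend on $n$. We write $c$ and $c_0$ for small and large positive constants, which may change from line to line. They never depend on $n,\Pi,K,\lambda,k$ or the member of the class.

Set
$$\beta=1-\frac1\nu,\qquad \kappa=\frac{\nu}{\nu-2}\in[1,\infty],\qquad h_k=\big\|M^{-1}1\{M\ge k\}\big\|_{L^\kappa},$$
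and note that $2\beta=1+1/\kappa$. Thus $1/h_1$ is the power mean of $M$ of order $-\kappa$. For $\nu=\infty$ it is the harmonic mean $m=1/\mathbb E[M^{-1}]$. For $\nu=2$ it is the smallest possible value of $M$. The minimax rate will be
$$R_n=\frac1n+\min_{k\ge1}\Big\{\mathbb P(M<k)^{2\beta}+\Big(\frac{h_k}{n}\Big)^{2s/(2s+1)}\Big\}.\tag{4}$$
Taking $k=1$ shows that the minimum is at most $n^{-2s/(2s+1)}$.

Both of our lower bounds use the following form of Assouad's method. Split $[0,1]$ into $J$ consecutive intervals $I_1,\dots,I_J$ of equal length.

**Lemma 1.** *Consider models satisfying (B3) and (B4), indexed by $\theta\in\{-1,1\}^J$, with locations $\mu_\theta$ and generic curve $Y=\mu_\theta+\epsilon$. Suppose that:*

1. *There is a random vector $V$, with $M$ as a component, whose law is free of $\theta$. Given $V$, the signs $S_1,\dots,S_J$ are independent with means $\theta_la_l(V)$, where $0\le a_l\le1$.*
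2. *For $t\in I_l$, $Y(t)$ is a measurable function of $(t,V,S_l)$, and this function is free of $\theta$.*
3. *$\|\mu_\theta-\mu_{\theta'}\|^2=\Delta^2J^{-1}\#\{l:\theta_l\ne\theta_l'\}$.*
4. *$n\,\mathbb E[a_l^2\min(1,\bar qM/J)]\le1/8$ for every $l$.*

*Then every estimator $\widetilde\mu$ satisfies $\max_\theta\mathbb P_\theta(\|\widetilde\mu-\mu_\theta\|^2\ge\Delta^2/32)\ge1/7$.*

*Proof.* For each curve reveal $V$, the sampling points, and those $S_l$ whose interval contains a sampling point. By part 2, the data are a function of these variables.

Let $\theta,\theta'$ differ only at $l$. Two signs with means $\pm a$ have Hellinger affinity $(1-a^2)^{1/2}\ge1-a^2$. Given $V$, the interval $I_l$ is sampled with probability at most $\min(1,\bar qM/J)$. By part 4, the affinity is therefore at least $1-1/(8n)$ for one curve and at least $7/8$ for the sample. The total variation distance is then at most $\{1-(7/8)^2\}^{1/2}<1/2$.

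Under this bound, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that any $\widehat\theta$ misses at least $J/4$ coordinates in expectation, for some $\theta$. As it misses at most $J$, it misses at least $J/8$ with probability at least $1/7$. Choose $\widehat\theta$ to minimize $\|\widetilde\mu-\mu_{\widehat\theta}\|$. Then $\|\widetilde\mu-\mu_\theta\|\ge\|\mu_{\widehat\theta}-\mu_\theta\|/2$, and part 3 finishes the proof. ∎

### 3.2 Main Results

We begin with a non-asymptotic upper bound.

**Theorem 1.** *Assume (B1)–(B6) and put*
$$C_n=n^{-1}+\mathbb P(M<k)^{2\beta}+dh_k/n+K^{-2s}+\min(\lambda,\lambda^2K^{2r}).$$
*Then, for all $D>0$,*
$$\mathbb P\big(\|\widehat\mu_{n,k}-\mu_0\|^2>DC_n\big)\le c_0\,(D^{-1}+dC_n).$$

*Proof.* We may assume that $D^{-1}$ and $dC_n$ are below any prescribed constant, since otherwise the bound is trivial. Under (B2) and (B5) there is $\bar\mu\in S_K^p$ with $\|(\bar\mu-\mu_0)^{(l)}\|_\infty\le c_0K^{l-s}$ for $0\le l\le s$ (Schumaker, 2007, Section 6.4). Put $g_0=\bar\mu-\mu_0$. Then $\|\bar\mu^{(r)}\|\le c_0$, $\|g_0\|_\infty\le1/2$ and $\|g_0\|^2\le DC_n/4$.

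Define
$$b(x,u)=\rho(x-u)-\rho(x)+u\psi(x)=\int_0^u\{\psi(x)-\psi(x-v)\}\,\mathrm dv .$$
This is nonnegative, and it does not decrease as $u$ moves away from zero in either direction. For $|u|\le1$, (B1) and (B6) give
$$b(x,u)\le B|u|,\qquad u^2/(2A)\le\mathbb E[b(\epsilon(t),u)]\le Au^2/2.\tag{5}$$
With $\epsilon_{ij}=\epsilon_i(T_{ij})$, let
$$\Gamma_n(g)=\frac1n\sum_iw_i\sum_jb(\epsilon_{ij},g(T_{ij})),\qquad Z_n(f)=\frac1n\sum_iw_i\sum_j\psi(\epsilon_{ij})f(T_{ij}).$$
Then
$$L_n(\bar\mu+f)-L_n(\bar\mu)=\big\{\Gamma_n(g_0+f)+\lambda\|f^{(r)}\|^2\big\}-\Gamma_n(g_0)-Z_n(f)+2\lambda\langle f^{(r)},\bar\mu^{(r)}\rangle .$$

Let $x^2=\min(DC_n/4,c/d)$ and consider $f\in S_K^p$ with $\|f\|_{r,\lambda}=x$. For $c$ small enough, Lemma 2 gives $\|g_0+f\|_\infty\le1$. The four terms are bounded as follows.

- Apply Lemma 4 to $g_0+f$, with the polynomials that Lemma 2 provides for $f$. The term in braces is then at least $cx^2-c_0(K^{-2s}+\xi^2)$, where $\mathbb E[\xi^2]\le c_0C_n$.
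- By (5), $\mathbb E[\Gamma_n(g_0)]\le c_0K^{-2s}$.
- By Lemma 3, $|Z_n(f)|\le xZ_n^*$, where $\mathbb E[(Z_n^*)^2]\le c_0C_n$.
- The inverse inequality for polynomials on each knot interval gives $\|f^{(r)}\|\le c_0K^r\|f\|$. The last term is thus at most $c_0\min(\lambda^{1/2},\lambda K^r)x$ in absolute value.

By Young's inequality there is a random variable $\Xi\ge0$ with $\mathbb E[\Xi]\le c_0C_n$ such that $L_n(\bar\mu+f)-L_n(\bar\mu)\ge cx^2-\Xi$ on the whole sphere. The right side is positive with probability at least $1-c_0C_n/x^2$. On that event convexity places every minimizer inside the sphere, as in Lemma 2 of Kalogridis (2025). Hence $\|\widehat\mu_{n,k}-\mu_0\|\le x+\|g_0\|\le(DC_n)^{1/2}$. ∎

For bounded $\psi$ take $\nu=\infty$ and $k=1$. Then $C_n$ is the rate in Theorem 1 of Kalogridis (2025), with the population harmonic mean, and the growth conditions of that theorem imply $dC_n\to0$. That rate therefore survives informative frequencies. Our main result is that the optimized bound cannot be improved.

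**Theorem 2.** *Assume (B1) and (B2). Let $\nu=\infty$ if $\psi$ is bounded and $2\le\nu<\infty$ if it is unbounded. There is $A_0=A_0(\rho,\nu)$ such that, for $A\ge A_0$, the following hold for all $n$ and all $\Pi$.*

1. *Every estimator $\widetilde\mu$, even one that uses $\Pi$ and $q$, satisfies*
$$\sup_{\mathcal P_\nu(\Pi)}\mathbb P\big(\|\widetilde\mu-\mu_0\|^2\ge cR_n\big)\ge1/7 .$$
2. *If $k$ attains the minimum in (4), $K=\lceil R_n^{-1/(2s)}\rceil$ and $0\le\lambda\le K^{-r-s}$, then for all $D>0$,*
$$\sup_{\mathcal P_\nu(\Pi)}\mathbb P\big(\|\widehat\mu_{n,k}-\mu_0\|^2>DR_n\big)\le c_0(D^{-1}+n^{-1/3}).$$

*Proof.* For part 2, note that $h_k/n\le R_n^{1+1/(2s)}$. Hence $C_n\le c_0R_n$ and $dC_n\le c_0R_n^{1-1/(2s)}\le c_0n^{-1/3}$, and Theorem 1 applies. The proof of part 1 hides the signal in the sparsely sampled curves.

*Step 1: allocating the signal.* Consider the two values $\delta^2=1/n$ and $\delta^2=(R_n-1/n)/2$. The larger is at least $R_n/3$. For each we find an integer $1\le J\le\delta^{-1/s}$ and a weight $\omega=\omega(M)\ge0$ such that
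$$\mathbb E[\omega]=1,\qquad \delta\omega^\beta\le1,\qquad n\delta^2\,\mathbb E[\omega^{2\beta}\min(1,M/J)]\le2.\tag{6}$$
For the first value take $J=1$ and $\omega=1$.

For the second value, $0<\delta<1$. Let $k$ be the largest integer with $\mathbb P(M<k)^\beta\le\delta$. The expression in braces in (4) is at least $2\delta^2$, so
$$h_k\ge n\delta^{2+1/s},\qquad \mathbb P(M\le k)^\beta>\delta.\tag{7}$$
If $\nu>2$, put
$$H=\|1/\max(M,k)\|_{L^\kappa}\ge h_k,\qquad \omega=\{H\max(M,k)\}^{-\kappa}.$$
Then $\mathbb E[\omega]=1$ and $\omega^{2\beta}M=\omega\cdot\omega^{1/\kappa}M\le\omega/h_k$. If $\nu=2$, put $\omega=1\{M\le k\}/\mathbb P(M\le k)$. Then $\mathbb E[\omega]=1$ and $\omega^{2\beta}M\le\omega k\le\omega/h_k$.

In both cases $\omega$ equals its maximum on $\{M\le k\}$, so $\omega\le1/\mathbb P(M\le k)$. By (7), $\delta\omega^\beta\le1$. With $J=\lfloor\delta^{-1/s}\rfloor$, the last quantity in (6) is at most $n\delta^2/(h_kJ)\le\delta^{-1/s}/J\le2$.

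*Step 2: a smoothed score.* Let $\zeta$ be standard normal and $\Psi(x)=\mathbb E[\psi(x+\zeta)]$. By (B1), $\psi$ is nondecreasing, takes both signs and satisfies $|\psi(x+y)-\psi(x)|\le B(1+|y|)$. Thus $\Psi$ is smooth and
$$0<\Psi'(x)=\mathbb E[\zeta\{\psi(x+\zeta)-\psi(x)\}]\le2B .$$
The range of $\Psi$ is $(\psi(-\infty),\psi(\infty))$. Fix $\gamma>0$ such that this range contains $[-\gamma,\gamma]$. If $\psi$ is unbounded we may assume $\psi(\infty)=\infty$, after changing the sign of the data and replacing $\rho(x)$ by $\rho(-x)$.

*Step 3: the models.* Put
$$\tau=1/(4\bar q^{1/2}),\qquad a=\tau\delta\omega^\beta\le1/4,\qquad \sigma=\omega^{1/\nu},$$
with $\sigma=1$ if $\nu=\infty$. Then $\|\sigma\|_{L^\nu}=1$ and $\mathbb E[\sigma a]=\tau\delta$.

Given $M\sim\Pi$, let $S_0,S_1,\dots,S_J$ be independent signs. The mean of $S_0$ is $-a$, and that of $S_l$ is $\theta_la$ for $l\ge1$. Let $\bar\sigma=\mathbb E[\sigma1\{S_0=1\}]\in[0,1]$ and define
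$$y(M,S)=\Psi^{-1}\big(\gamma[\sigma1\{S=1\}-\bar\sigma]\big).$$
The argument of $\Psi^{-1}$ lies in $[-\gamma,\gamma\sigma]$, hence in the range of $\Psi$.

Let $F_\pm(z)=\mathbb E[\Psi(y(M,S)-z)]$, where $S$ has conditional mean $\pm a$. Both functions are decreasing and $2B$-Lipschitz, with $F_-(0)=0$ and $F_+(0)=\gamma\tau\delta$. Therefore
$$F_-(z)\le0<F_+(z)\qquad\text{for }0\le z\le\gamma\tau\delta/(4B).$$

Fix a nonzero smooth $\phi\ge0$, compactly supported in $(0,1)$, with $\phi\le\min\{1/2,\gamma\tau/(4B)\}$ and $\max_{l\le s}\|\phi^{(l)}\|_\infty\le L$. For $t\in I_l$ set
$$z(t)=\delta\phi(Jt-l+1),\qquad \chi(t)=\frac{-F_-(z(t))}{F_+(z(t))-F_-(z(t))}\in[0,1).$$
Let $U$ be uniform on $(0,1)$, with $U$ and $\zeta$ independent of each other and of the rest. For $t\in I_l$ define
$$Y(t)=\zeta+\begin{cases}y(M,S_l),&U\le\chi(t),\\ y(M,S_0),&U>\chi(t),\end{cases}\qquad \mu_\theta(t)=z(t)1\{\theta_l=1\},\qquad \epsilon=Y-\mu_\theta .$$

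*Step 4: the models lie in $\mathcal P_\nu(\Pi)$.* Assumption (B5) holds because $\delta J^s\le1$. If $\theta_l=-1$, then $\mathbb E[\psi(\epsilon(t))]=F_-(0)=0$ on $I_l$. If $\theta_l=1$, this expectation equals $\chi F_+(z)+(1-\chi)F_-(z)=0$.

Write $y_t=Y(t)-\zeta$. The moment bound is trivial for bounded $\psi$. Otherwise it follows from
$$|\psi(\epsilon(t))|\le|\Psi(y_t)|+B(4+|\zeta|)\le\gamma(\sigma+1)+B(4+|\zeta|).$$

Finally, the derivative of $u\mapsto\mathbb E[\psi(\epsilon(t)+u)]$ is $\mathbb E[\Psi'(y_t-\mu_\theta(t)+u)]\le2B$. With probability at least $1/4$ the sign used at $t$ is $-1$, and then $y_t\in[\Psi^{-1}(-\gamma),\Psi^{-1}(0)]$. Since $\Psi'$ is continuous and positive, the derivative is bounded below for $|u|\le1$ by a positive constant depending only on $\rho$. Thus (B6) holds for $A\ge A_0$.

*Step 5: conclusion.* Apply Lemma 1 with $V=(M,S_0,U,\zeta)$, $a_l=a$ and $\Delta=\delta\|\phi\|$. Its fourth condition holds because (6) and $\bar q\ge1$ give $n\mathbb E[a^2\min(1,\bar qM/J)]\le2\bar q\tau^2=1/8$. We obtain the lower bound $c\delta^2$ for both values of $\delta$. ∎

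The errors constructed above are in general asymmetric. The harmonic-mean lower bound does not rely on this, nor on the error distribution being unknown.

**Theorem 3.** *Let $\mathcal G(\Pi)$ consist of the models satisfying (B3)–(B5) with $M\sim\Pi$ and $\epsilon(t)\sim N(0,1)$ for every $t$. For all $n$, all $\Pi$ and every estimator $\widetilde\mu$,*
$$\sup_{\mathcal G(\Pi)}\mathbb P\Big(\|\widetilde\mu-\mu_0\|^2\ge c\big\{n^{-1}+(nm)^{-2s/(2s+1)}\big\}\Big)\ge1/7 .$$

*Proof.* Let $\delta=(nm)^{-s/(2s+1)}$ and suppose first that $\delta^2\ge1/n$. Put $J=\lfloor\delta^{-1/s}\rfloor$ and $\eta=\tau\delta$, with $\tau\in(0,1)$ to be chosen. Let $V=(M,\zeta,W_1,\dots,W_J)$ have independent components, where $\zeta\sim N(0,1)$ and each $W_l$ is distributed as $|N(\eta,1)|$. Given $V$, draw independent signs $S_l$ with means $\theta_la_l$, where
$$a_l=\begin{cases}(m/M)\tanh(\eta W_l),&m\eta W_l\le1,\\ \tanh(\eta W_l),&\text{otherwise.}\end{cases}$$
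Then $0\le a_l\le1$ and $\mathbb E[S_l\mid W_l,\zeta]=\theta_l\tanh(\eta W_l)$. This is the conditional mean of the sign of an $N(\theta_l\eta,1)$ variable given its modulus. Hence $S_lW_l\sim N(\theta_l\eta,1)$, independently of $\zeta$.

Take a nonzero smooth $\phi$, compactly supported in $(0,1)$, with $0\le\phi\le1/2$ and $\max_{l\le s}\|\phi^{(l)}\|_\infty\le L$. With $\phi_l(t)=\phi(Jt-l+1)$, define on $I_l$
$$Y(t)=\phi_l(t)S_lW_l+\{1-\phi_l(t)^2\}^{1/2}\zeta,\qquad \mu_\theta(t)=\theta_l\eta\,\phi_l(t).$$
These models belong to $\mathcal G(\Pi)$, and $\Delta=2\eta\|\phi\|$.

We have $\mathbb E[W_l^2]\le2$, $\mathbb E[W_l^4]\le10$ and $1\{m\eta W_l>1\}\le m^2\eta^2W_l^2$. Consequently,
$$n\,\mathbb E[a_l^2\min(1,\bar qM/J)]\le\frac{2\bar q\,nm\eta^2}{J}+10\,nm^2\eta^4\le4\bar q\tau^2+10\tau^4 .$$
The last step uses $nm\delta^2=\delta^{-1/s}\le2J$ and $nm^2\delta^4=\delta^{-2/s}/n\le1$. Lemma 1 applies for small $\tau$.

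If $(nm)^{-2s/(2s+1)}<1/n$, use the same construction with $\delta=n^{-1/2}$, $J=1$ and $a_1=\tanh(\eta W_1)$. Then $n\mathbb E[a_1^2]\le2\tau^2$, and Lemma 1 applies again. ∎

## 4 Estimation Performance and Sampling Requirements

We now compare $R_n$ with the benchmark (2) and with the untrimmed rate
$$\bar R_n=n^{-1}+(h_1/n)^{2s/(2s+1)}\ge R_n.$$
For $n\ge2$, let $\Pi_n(u)$ put mass $u$ at $1$ and mass $1-u$ at $n$. Note that $\kappa\le2s-1$ is equivalent to $\nu\ge(2s-1)/(s-1)$, which means $\nu=\infty$ when $s=1$.

**Corollary 1.** *Assume the conditions of Theorem 2.*

1. *If $\kappa\le2s-1$, then $\bar R_n\le c_0R_n$ for all $n$ and $\Pi$, and part 2 of Theorem 2 holds with $k=1$. In particular, for bounded $\psi$ the minimax rate is (2) at every $\Pi$, and the estimator of Kalogridis (2025) attains it.*
2. *If $\kappa>2s-1$ and $\Pi=\Pi_n(n^{-1/(2\beta)})$, then $R_n\le3/n$, whereas*
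$$\bar R_n\ge n^{-\alpha},\qquad \alpha=\frac{2s}{2s+1}\Big(1+\frac1{\kappa+1}\Big)<1 .$$
3. *If $\psi$ is unbounded and $\Pi=\Pi_n(n^{-1/(2s)})$, then (2) is of order $n^{-1}$, whereas $R_n\ge n^{-1+2/\{\nu(2s+1)\}}$.*

*Proof.* For part 1, let $k$ attain the minimum in (4). We have $h_1\le h_k+\mathbb P(M<k)^{1/\kappa}$ and $2\beta\kappa=\kappa+1$. Since $1/n\le R_n\le2$,
$$h_1/n\le R_n^{1+1/(2s)}+R_n^{1+1/(\kappa+1)}\le c_0R_n^{1+1/(2s)} .$$
This bounds $\bar R_n$, and the proof of Theorem 2, part 2, then applies with $k=1$.

For part 2, take $k=2$ in (4) and note that $h_1\ge\mathbb P(M=1)^{1/\kappa}=n^{-1/(\kappa+1)}$.

For part 3, $1/m\le2n^{-1/(2s)}$. At $k=1$ the stated bound follows from $h_1\ge n^{-1/(2s\kappa)}$. At $k\ge2$ it follows from $\mathbb P(M<k)^{2\beta}\ge n^{-\beta/s}\ge n^{-1+1/\nu}$. ∎

With $\nu=2$, part 3 says that a vanishing fraction of curves measured once makes the problem as hard as if all curves were measured once. This does not contradict Kalogridis (2025), where the frequencies are fixed. Part 1 also shows that Theorem 3 is sharp, since $\mathcal G(\Pi)\subset\mathcal P_\infty(\Pi)$ for the Huber loss and large $A$.

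For least squares, the gap in part 2 is a property of the untrimmed estimator and not only of our bound.

**Proposition 1.** *Assume (B2). Let $\rho(x)=x^2$, $q\equiv1$, $A\ge2$, $\kappa>2s-1$ and $\Pi=\Pi_n(n^{-1/(2\beta)})$. For all nonrandom sequences $K=o(n^{1/2})$ and $\lambda\in[0,1]$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_\nu(\Pi)}\mathbb P\big(\|\widehat\mu_{n,1}-\mu_0\|^2\ge cn^{-\alpha}\big)>0 .$$

*Proof.* Let $\mathbf e(t)$ be the vector of an $\mathcal L^2$-orthonormal basis of $S_K^p$. Let $\boldsymbol\Omega$ be the penalty matrix and $\mathbf H=(\mathbf I+\lambda\boldsymbol\Omega)^{-1}$. Put
$$\mathbf G=\frac1n\sum_{i}\frac1{m_i}\sum_j\mathbf e(T_{ij})\mathbf e(T_{ij})^\top,\qquad \mathbf y=\frac1n\sum_i\frac1{m_i}\sum_jY_{ij}\mathbf e(T_{ij}).$$
The coefficients $\widehat{\mathbf b}$ of the estimator solve $\{\mathbf I+\mathbf H(\mathbf G-\mathbf I)\}\widehat{\mathbf b}=\mathbf H\mathbf y$. Since $\mathbb E[\mathbf G]=\mathbf I$ and $|\mathbf e|^2\le c_0K$, we have $\mathbb E\|\mathbf G-\mathbf I\|_F^2\le c_0K^2/n\to0$. Hence, with probability tending to one,
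$$|\mathbf H\mathbf y|/2\le\|\widehat\mu_{n,1}\|\le2|\mathbf H\mathbf y|.\tag{8}$$

By Lemma 2,
$$|\mathbf H\mathbf e(t)|^2\le\mathbf e(t)^\top\mathbf H\mathbf e(t)=\sup_{\|f\|_{r,\lambda}\le1}f(t)^2\le c_0d.$$
Next, keep a subset of the knots with spacings of order $1/d$. This gives a subspace of dimension at least $cd$ on which $\lambda\|f^{(r)}\|^2\le c_0\|f\|^2$. The Courant–Fischer theorem yields $\int|\mathbf H\mathbf e|^2=\operatorname{tr}\mathbf H^2\ge cd$.

Write $u=n^{-1/(2\beta)}$ and $J=n^{\alpha/(2s)}$. Then $nu\ge1$ and $J^{-2s}=Ju^{1/\kappa}/n=n^{-\alpha}$.

*Case $d\ge J$.* Take $\mu_0=0$ and $\epsilon(t)=\pm u^{-1/\nu}1\{M=1\}$, with an independent fair sign. Then $\mathbf H\mathbf y$ is a sum of $n$ i.i.d. symmetric vectors, and
$$\Sigma^2:=\mathbb E|\mathbf H\mathbf y|^2\ge cd\,u^{1/\kappa}/n\ge cn^{-\alpha}.$$
Each summand has squared norm at most $c_0du^{-2/\nu}/n^2\le c_0\Sigma^2$, so $\mathbb E|\mathbf H\mathbf y|^4\le c_0\Sigma^4$. The Paley–Zygmund inequality and (8) give the claim.

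*Case $d<J$.* Let $\varphi_l(t)=2^{1/2}\cos(\pi lt)$. Bessel's inequality gives $\sum_l|\int\mathbf H\mathbf e\,\varphi_l|^2\le c_0J$, so $|\int\mathbf H\mathbf e\,\varphi_l|\le1/8$ for some $1\le l\le c_0J$. Take $\epsilon=0$ and $\mu_0=cJ^{-s}\varphi_l$, which satisfies (B5). Then $|\mathbb E[\mathbf H\mathbf y]|\le\|\mu_0\|/8$, and the total variance of $\mathbf H\mathbf y$ is at most $c_0d\|\mu_0\|^2/n=o(\|\mu_0\|^2)$. By (8), $\|\widehat\mu_{n,1}\|\le\|\mu_0\|/2$ with probability tending to one. The error is then at least $\|\mu_0\|/2$, which proves the claim. ∎

As an illustration, let $M$ be uniform on $\{1,\dots,N\}$. For bounded $\psi$ we have $m\asymp N/\log(eN)$, so $R_n=O(n^{-1})$ exactly when $N\gtrsim n^{1/(2s)}\log n$.

For finite $\nu$, $R_n=O(n^{-1})$ holds exactly when some $k$ satisfies both $(k-1)/N=O(n^{-1/(2\beta)})$ and $h_k=O(n^{-1/(2s)})$. For $k\le(N+1)/2$ we have $h_k\asymp k^{-2/\nu}N^{-1+2/\nu}$. Inserting the largest admissible order $k\asymp\max(1,Nn^{-1/(2\beta)})$ gives the necessary and sufficient condition
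$$N\gtrsim n^{e},\qquad e=\frac1{2s}+\min\Big\{\frac1{\nu-1},\frac1{s(\nu-2)}\Big\}.$$

| Score | Bounded | $\nu=6$ | $\nu=4$ | $\nu=3$ | $\nu=2$ |
|---|---|---|---|---|---|
| Required $N$ | $n^{1/4}\log n$ | $n^{3/8}$ | $n^{1/2}$ | $n^{3/4}$ | $n^{5/4}$ |

*Table 1: Order of $N$ that is necessary and sufficient for the minimax rate $n^{-1}$, for $s=2$ and informative frequencies uniform on $\{1,\dots,N\}$. The last four columns refer to unbounded scores.*

## 5 Conclusion

When sampling frequencies may depend on the curves, the choice of loss affects the attainable rate. With a bounded score, the harmonic mean measures the information in the sample at every distribution of the frequencies, and the penalized spline M-estimator is rate-optimal as it stands. With an unbounded score and finitely many moments, large errors can concentrate on sparsely sampled curves, and (4) is the best possible rate.

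We have not treated data-driven tuning. Nor have we treated classes in which the individual curves have uniformly bounded derivatives, where faster rates may be possible.

## 6 Appendix: Technical Lemmas

Throughout we assume the conditions of Theorem 1. Let $\mathcal I$ be the partition of $[0,1]$ into knot intervals if $d=K$, and into $\lceil d\rceil$ equal intervals otherwise. In both cases $|I|\asymp1/d$ for $I\in\mathcal I$. We write $\|\cdot\|_{\infty,I}$ for the supremum norm on $I$.

The second assertion of the first lemma is Lemma 4 of Kalogridis (2025). We include a proof because we also need the first.

**Lemma 2.** *For every $f\in S_K^p$ there are polynomials $P_I$ of degree less than $p$ with*
$$\sum_{I\in\mathcal I}|I|\,\|f-P_I\|_{\infty,I}^2\le\lambda\|f^{(r)}\|^2 .$$
*Moreover, $\|f\|_\infty^2\le c_0d\,\|f\|_{r,\lambda}^2$.*

*Proof.* If $d=K$, take $P_I=f$ on $I$. Otherwise take a Taylor polynomial of degree $r-1$. Then $\|f-P_I\|_{\infty,I}^2\le|I|^{2r-1}\int_I|f^{(r)}|^2$ and $|I|^{2r}\le\lambda$, which proves the first assertion. Equivalence of norms on polynomials gives $\|P_I\|_{\infty,I}^2\le c_0|I|^{-1}\int_IP_I^2$. Therefore
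$$\|f\|_{\infty,I}^2\le c_0|I|^{-1}\Big(\int_If^2+|I|\,\|f-P_I\|_{\infty,I}^2\Big)\le c_0d\,\|f\|_{r,\lambda}^2 .\qquad∎$$

**Lemma 3.** *The variable $Z_n^*=\sup\{|Z_n(f)|:f\in S_K^p,\ \|f\|_{r,\lambda}\le1\}$ satisfies*
$$\mathbb E[(Z_n^*)^2]\le c_0\{\mathbb P(M<k)^{2\beta}+dh_k/n+n^{-1}\}.$$

*Proof.* Write $\psi_t=\psi(\epsilon(t))$ and $w=1\{M\ge k\}/M$. Since $\mathbb E[\psi_t]=0$, Hölder's inequality gives
$$|\mathbb E[Z_n(f)]|=\Big|\int\mathbb E[1\{M<k\}\psi_t]f(t)q(t)\,\mathrm dt\Big|\le c_0\,\mathbb P(M<k)^\beta\|f\| .$$

Let $\{e_l\}$ be a basis of $S_K^p$ that is orthonormal for $\|\cdot\|_{r,\lambda}$. The expected squared norm of the functional $Z_n-\mathbb E[Z_n]$ is $\sum_l\operatorname{Var}Z_n(e_l)$. Condition on $(M,\epsilon)$ and separate the diagonal terms within a curve. This bounds the sum by
$$\frac1n\int\mathbb E[w\psi_t^2]\sum_le_l(t)^2q(t)\,\mathrm dt+\frac1n\,\mathbb E\sum_l\Big(\int\psi_te_l(t)q(t)\,\mathrm dt\Big)^2 .$$

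In the first term, $\sum_le_l(t)^2\le c_0d$ by Lemma 2. Also $\mathbb E[w\psi_t^2]\le A^2h_k$ by Hölder's inequality, because $1/\kappa+2/\nu=1$. In the second term the sum equals $\sup_{\|f\|_{r,\lambda}\le1}(\int\psi_tfq\,\mathrm dt)^2\le\int\psi_t^2q^2\,\mathrm dt$, whose expectation is bounded. ∎

The last lemma needs only lower tails of nonnegative sums, in the spirit of Mendelson (2015). We use the following inequality of Maurer (2003): the average $\bar W$ of $n$ independent copies of $W\ge0$ satisfies
$$\mathbb P(\bar W\le\mathbb E[W]/2)\le\exp\{-n(\mathbb E[W])^2/(8\mathbb E[W^2])\}.\tag{9}$$

**Lemma 4.** *There is a random variable $\xi$ with $\mathbb E[\xi^2]\le c_0\{n^{-1}+dh_k/n+\mathbb P(M<k)^2\}$ that has the following property. For all continuous $g$ with $\|g\|_\infty\le1$ and all polynomials $P_I$ of degree less than $p$,*
$$\|g\|^2\le c_0\Big\{\Gamma_n(g)+\sum_{I\in\mathcal I}|I|\,\|g-P_I\|_{\infty,I}^2+\xi^2\Big\}.$$

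*Proof.* Put $v_n=n^{-1}+dh_k/n$ and $u_0=v_n^{1/2}+4AB\,\mathbb P(M<k)$. Split each $I$ into $4p^2$ equal subintervals $E$, and write $q_E=\int_Eq\asymp1/d$.

For $u_0\le|u|\le1$, the variable $\Gamma_n(u1_E)$ is an average of $n$ independent copies of a nonnegative $W$. By (5) and $\mathbb E[w_1]\le h_k$,
$$\mathbb E[W]\ge q_E\Big\{\frac{u^2}{2A}-B|u|\,\mathbb P(M<k)\Big\}\ge\frac{q_Eu^2}{4A},\qquad \mathbb E[W^2]\le B^2u^2(q_E^2+q_Eh_k).$$
Hence (9) gives
$$\mathbb P\big(\Gamma_n(u1_E)<q_Eu^2/(8A)\big)\le\exp(-cu^2/v_n).\tag{10}$$

Consider the levels $u_l=2^lu_0\le1$, $l\ge0$. Call $u_l$ *bad* for $I$ if the event in (10) occurs for some $E\subset I$ and some $u\in\{-u_l,u_l\}$. Let $\xi_I$ be the maximum of $u_0$ and all levels that are bad for $I$. By (10),
$$\mathbb E[\xi_I^2]\le u_0^2\Big(1+8p^2\sum_{l\ge0}4^l\exp(-c4^l)\Big)\le c_0u_0^2 .$$
Thus $\xi^2=\sum_I|I|\xi_I^2$ satisfies the stated moment bound.

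Fix $I$ and put $G_I=\|g\|_{\infty,I}$ and $\varepsilon_I=\|g-P_I\|_{\infty,I}$. Suppose that $G_I>\max(6\varepsilon_I,8\xi_I)$. Markov's polynomial inequality gives $\|P_I'\|_{\infty,I}\le2p^2\|P_I\|_{\infty,I}/|I|$. So on some $E\subset I$ the polynomial $P_I$ has constant sign and modulus at least $\|P_I\|_{\infty,I}/2\ge5G_I/12$. On that $E$, the function $g$ has constant sign and $|g|\ge G_I/4$.

Choose the level with $G_I/8<u_l\le G_I/4$. It exceeds $\xi_I$, so it is not bad. By the monotonicity of $b$, for the appropriate sign,
$$\Gamma_n(g1_I)\ge\Gamma_n(\pm u_l1_E)\ge c|I|G_I^2 .$$
Therefore, in every case, $|I|G_I^2\le c_0\{\Gamma_n(g1_I)+|I|\varepsilon_I^2+|I|\xi_I^2\}$. Summing over $I$ completes the proof. ∎
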